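# A short proof of the factor 3 for local search in facility location with uniform capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study metric facility location when each facility may be opened once and may serve up to $U$ clients. Aggarwal et al. showed that a solution which cannot be improved by adding, deleting or swapping a single facility costs at most 3 times the optimum. We give a short, self-contained proof of their theorem. Every facility that the optimum does not use is closed in $U$ test operations, one for each unit of its capacity, and the resulting inequalities are added. All reassignments are integral, and facilities common to the two solutions need no separate argument.

**Keywords** Capacitated facility location · Local search · Locality gap · Approximation algorithms

**Mathematics Subject Classification** 90B80 · 68W25 · 90C59

## 1 Introduction

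An instance of facility location has a finite set $C$ of clients and a finite set $F$ of facilities. We pay a *facility cost* $f_i\ge 0$ to open $i\in F$, and a *service cost* $c_{i,j}\ge 0$ to serve client $j$ from $i$. The service costs are metric, meaning that $c_{i',j'}\le c_{i',j}+c_{i,j}+c_{i,j'}$ for all $i,i'\in F$ and $j,j'\in C$. With *uniform capacities* we are also given a positive integer $U$, and no facility may serve more than $U$ clients. The task is to open a set of facilities and serve every client at the least total cost.

The natural local search for this problem adds, deletes or swaps one facility for as long as this lowers the cost. Korupolu et al. [10] bounded the cost of its local optima by 8 times the facility cost plus 5 times the service cost of an optimum solution. Chudak and Williamson [6] lowered the 8 to 6, which gives a ratio of $3+2\sqrt2$ after the scaling of Charikar and Guha [5]. Aggarwal et al. [1] brought both coefficients down to 3, and showed by an example that the ratio 3 is tight. We give a simpler proof of their upper bound. We know of no earlier proof of it other than theirs.

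For non-uniform capacities, Bansal et al. [4] obtain a ratio of $5+\epsilon$, and Friggstad and Wu [8] obtain $3+\epsilon$ when all facility costs are equal. Both use richer local operations. An et al. [2] obtain a constant ratio by linear programming.

The hard part of the analysis is to place the clients of a facility that is being closed. The proof in [1] develops a fractional version of the client mapping of Arya et al. [3]. It weights the clients according to the load of their facilities, corrects the weights where one facility captures another, and combines the resulting inequalities using three families of multipliers, which are bounded by a case analysis. It does this first for disjoint solutions and then, with a further layer of rerouting, for overlapping ones.

We replace these constructions by one definition: each facility of the optimum lists the $U$ units of unused capacity nearest to it in the local optimum. Each unit of capacity of a facility to be closed then gives one test operation. A test either opens a facility whose list contains a designated unit, or opens the facility to which the optimum sends a designated unit of demand, or opens nothing. So no facility is opened in more than $2U$ tests, and it remains only to add up the inequalities.

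Several ingredients come from earlier work. The decomposition into swap and transfer paths is from [6, 10]. Splitting a facility into unit slots is standard; see [7] for a recent use. Our lists generalize the nearest-facility map with which Gupta and Tangwongsan [9] simplified the uncapacitated analysis of [3], and a similar map is used for lightly loaded facilities in [6]. From [1] we take the idea of averaging over swaps, and the idea of filling the leftover capacity of a newly opened facility with clients that it serves in the optimum. Lemma 2 is an integral form of the latter. What is new here is the lists and the choice of one test per slot. The proof quotes no result from these papers.

## 2 Preliminaries

Let $d$ be the shortest-path distance in the complete bipartite graph on $F\cup C$ with edge lengths $c_{i,j}$. The metric condition lets us shortcut any three consecutive edges, so $d(i,j)=c_{i,j}$. Moving a client from facility $i$ to facility $i'$ therefore raises its service cost by at most $d(i,i')$.

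For $S\subseteq F$ write $f(S)=\sum_{i\in S}f_i$. Let $\mathrm{cost}(S)$ be $f(S)$ plus the service cost of a cheapest assignment of the clients to $S$ that respects the capacities. If there is no such assignment, $S$ is infeasible and its cost is infinite. The operations are as follows.

**Add** Replace $S$ by $S+i$, where $i\notin S$.

**Delete** Replace $S$ by $S-s$, where $s\in S$.

**Swap** Replace $S$ by $S-s+i$, where $s\in S$ and $i\notin S$.

A feasible solution is *locally optimum* if no operation lowers its cost. From now on $S$ is a locally optimum solution and $O$ is any feasible solution. Fix a cheapest assignment for each, and let $S_j$ and $O_j$ be the service costs of client $j$ in them. The service cost of $S$ obeys a known bound, which we prove again below.

**Lemma 1** ([10]) $\sum_{j\in C}S_j\le f(O-S)+\sum_{j\in C}O_j$.

Our main task is to show that $f(S-O)$ is at most twice the same right-hand side (Theorem 2). Adding the two bounds, and then adding $f(S\cap O)$ to both sides, gives the theorem of Aggarwal et al.

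**Theorem 1** ([1]) *In metric facility location with uniform capacities, if $S$ is locally optimum with respect to add, delete and swap, and $O$ is an optimum solution, then $\mathrm{cost}(S)\le 3\,\mathrm{cost}(O)$.*

Section 3 sets up the path decomposition and proves Lemma 1. Section 4 proves Theorem 2, and ends with the usual modification that makes the search run in polynomial time. The sets $S$ and $O$ may intersect throughout.

## 3 Bounding the service costs

Give every facility of $S\cup O$ exactly $U$ *slots*, located at that facility. In each of the two solutions, seat the clients of each facility in distinct slots of it. Form a directed graph on the slots with one arc per client, going from its slot in $S$ to its slot in $O$.

In-degrees and out-degrees are at most one, so every component is a path or a cycle. An isolated slot counts as a path. A slot of $s\in S-O$ has no incoming arc, so exactly $U$ paths start at $s$. A slot of $o\in O-S$ has no outgoing arc, so exactly $U$ paths end at $o$.

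For a component $p$, let $S_p$ and $O_p$ be the sums of $S_j$ and $O_j$ over its clients. Define its *length* and its *gain* by
$$\ell_p=S_p+O_p,\qquad g_p=\max(0,\,S_p-O_p).$$
The two ends of a path $p$ are within distance $\ell_p$ of each other.

To *shift* $p$ is to move each of its clients from its slot in $S$ to its slot in $O$. This changes the service cost by $O_p-S_p$ and, if $p$ is a path, leaves its first slot empty. A shift touches only the slots of $p$, so shifts of different components do not interfere.

For $o\in O-S$, let $G_o$ be the total gain of the $U$ paths ending at $o$, and let
$$h_o=f_o-G_o.$$

**Lemma 2** *Let $o\in O-S$ and $k\in\{0,\dots,U\}$. We can open $o$ and shift some of the paths ending at $o$ so that at least $k$ slots of $o$ stay empty and the cost rises by at most $h_o+kG_o/U$. Moreover, $h_o\ge0$.*

*Proof* Of the $U$ paths ending at $o$, set aside $k$ with the smallest gains. Their total gain is at most $kG_o/U$. Shifting every other path of positive gain that ends at $o$ saves at least $G_o-kG_o/U$, and opening $o$ costs $f_o$. For $k=0$ this shows that $\mathrm{cost}(S+o)\le\mathrm{cost}(S)+h_o$, so $h_o\ge 0$ by local optimality. □

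*Proof of Lemma 1* Unless a component $p$ is a path ending in $O-S$, all its slots belong to facilities of $S$. Shifting it then gives another assignment to $S$, and so $S_p\le O_p$. Hence
$$\sum_{j\in C}(S_j-O_j)\le\sum_{o\in O-S}G_o\le f(O-S),$$
where the last step uses $h_o\ge0$. □

## 4 Bounding the facility costs

A *vacancy* is a slot that belongs to a facility of $S$ and is empty in the solution $S$. It has no outgoing arc, so it is the last slot of a path. For $o\in O-S$, let $V_o$ consist of the $U$ vacancies nearest to $o$, with ties broken arbitrarily. If there are fewer than $U$ vacancies, $V_o$ contains them all.

The $U$ paths that start at a facility $s\in S-O$ are of two kinds.

1. A *swap path* $p$ ends at a facility $o(p)\in O-S$. These paths form the set $P_s$.
2. A *transfer path* $q$ ends in a vacancy $v(q)$. These paths form the set $Q_s$. In particular, each vacancy at $s$ is itself a path of $Q_s$, with no arcs.

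Thus $|P_s|+|Q_s|=U$. Give each swap path the *weight*
$$w_p=2O_p+g_p+G_{o(p)}/U.$$
It satisfies
$$w_p\ge \ell_p+G_{o(p)}/U\qquad\text{and}\qquad w_p\ge 2O_p. \tag{1}$$
Let $W_s=\sum_{p\in P_s}w_p$ and $\Delta_s=\sum_{q\in Q_s}(O_q-S_q)$. Each path starting at $s$ gives one bound on $f_s$.

**Lemma 3** *Let $s\in S-O$. For every $r\in P_s$,*
$$f_s\le \Delta_s+|P_s|\,w_r+h_{o(r)}. \tag{2}$$
*For every $q\in Q_s$,*
$$f_s\le \Delta_s+W_s+U\ell_q+\sum_{o:\,v(q)\in V_o}h_o. \tag{3}$$

*Proof* We empty $s$ by a procedure that depends on a set $R\subseteq P_s$ and, if $R\neq\emptyset$, on a path $r\in R$. For (2), take $R=P_s$ and the given $r$. For (3), take
$$R=\{p\in P_s:\ v(q)\in V_{o(p)}\}$$
and let $r$ be a path of least weight in $R$.

*Step 1: the paths of $Q_s$.* Shift them all. This costs $\Delta_s$.

*Step 2: the paths of $R$.* Skip this step if $R=\emptyset$. Otherwise apply Lemma 2 to $o(r)$ with $k=|R|$. For each path of $R$ that has not just been shifted, move the client in its first slot from $s$ to an empty slot of $o(r)$. Each such move costs at most $d(s,o(r))\le\ell_r$. By (1), the whole step costs at most
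$$h_{o(r)}+|R|\,\bigl(G_{o(r)}/U+\ell_r\bigr)\le h_{o(r)}+|R|\,w_r .$$

*Step 3: the paths of $P_s-R$.* These occur only in the proof of (3), and we treat them one at a time. Such a path $p$ has $v(q)\notin V_{o(p)}$. So it does not end at a facility opened in Step 2, and it is still untouched. Also, since $V_{o(p)}$ omits the vacancy $v(q)$, it has exactly $U$ members, and the distance from $o(p)$ to each of them is at most
$$d(o(p),v(q))\le d(o(p),s)+d(s,v(q))\le\ell_p+\ell_q .$$

At most $|Q_s|$ of these $U$ vacancies lie on paths of $Q_s$, and at most $|P_s|-1$ were filled earlier in this step. Choose a vacancy $v\in V_{o(p)}$ of neither kind. It is not at $s$, since every vacancy at $s$ is a path of $Q_s$. It is still empty, since the paths shifted in Steps 2 and 3 end in $O-S$ and so contain no vacancy.

Shift $p$, and move its last client onward from $o(p)$ to $v$, without opening $o(p)$. By (1), this costs at most
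$$(O_p-S_p)+\ell_p+\ell_q=2O_p+\ell_q\le w_p+\ell_q .$$

After the three steps, all $U$ slots of $s$ are empty. The clients occupy distinct slots of $S-s+o(r)$, or of $S-s$ if $R=\emptyset$. By local optimality, $f_s$ is at most the total cost of the steps. For the first choice of $R$ and $r$, this is (2).

For the second choice, Step 3 costs at most $\sum_{p\in P_s-R}w_p+U\ell_q$. If Step 2 takes place, then $|R|\,w_r\le\sum_{p\in R}w_p$, and $h_{o(r)}$ is a term of the sum in (3). All terms of that sum are non-negative, so (3) follows. □

Now fix $s$ and add its $U$ inequalities. Let $H_s$ be the total of the terms $h_o$ that appear in them. The weights contribute $|P_s|W_s+|Q_s|W_s=UW_s$, and $\Delta_s+\sum_{q\in Q_s}\ell_q=\sum_{q\in Q_s}2O_q$. Dividing by $U$, we get
$$f_s\le \frac{H_s}{U}+W_s+\sum_{q\in Q_s}2O_q. \tag{4}$$

Next, sum (4) over $s\in S-O$. A given $h_o$ appears in at most $U$ of the inequalities (2), because only $U$ paths end at $o$. It appears in at most $U$ of the inequalities (3), because $|V_o|\le U$ and distinct transfer paths end in distinct vacancies. As $h_o\ge0$,
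$$\sum_{s\in S-O}\frac{H_s}{U}\le 2\sum_{o\in O-S}h_o. \tag{5}$$

Over the swap paths ending at $o$, the terms $g_p$ add up to at most $G_o$, and so do the terms $G_o/U$. Since each client lies on at most one path,
$$\sum_{s\in S-O}\Bigl(W_s+\sum_{q\in Q_s}2O_q\Bigr)\le 2\sum_{o\in O-S}G_o+2\sum_{j\in C}O_j. \tag{6}$$

Because $h_o+G_o=f_o$, inequalities (4)–(6) give the following theorem, and with it Theorem 1.

**Theorem 2** *In metric facility location with uniform capacities, every locally optimum solution $S$ and every feasible solution $O$ satisfy*
$$f(S-O)\le 2f(O-S)+2\sum_{j\in C}O_j .$$

Polynomial running time is obtained as in [10]. Let $n=|F|$ and $0<\epsilon<1$, and accept an operation only if it saves more than $\delta=\epsilon\,\mathrm{cost}(S)/(3n)$. Each operation can be evaluated by solving an assignment problem, and each accepted one multiplies the cost by at most $1-\epsilon/(3n)$. On rational input the search therefore stops in time polynomial in the input size and $1/\epsilon$.

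Let $S$ be the final solution. Lower $f_i$ by $\delta$ for $i\in S$, and raise it by $\delta$ for $i\notin S$. Then $S$ is locally optimum for the modified costs. The proofs of Lemma 1 and Theorem 2 use neither the signs of the facility costs nor optimality of $O$, so both apply. In terms of the original costs they give
$$\mathrm{cost}(S)\le3\,\mathrm{cost}(O)+\bigl(|S-O|+3|O-S|\bigr)\delta\le 3\,\mathrm{cost}(O)+\epsilon\,\mathrm{cost}(S).$$
The approximation ratio is thus at most $3/(1-\epsilon)$, as in [1].

## 5 Conclusions

The factor 2 on the facility costs in Theorem 2 comes from a direct count. A facility of the optimum is charged at most once for each of its own $U$ slots, and at most once for each of the $U$ vacancies nearest to it. By the example in [1], the resulting ratio of 3 cannot be improved for these operations. The count relies on all facilities having the same number of slots. We do not know whether lists of nearest vacancies can also shorten the analysis for non-uniform capacities in [4].

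## References

1. Aggarwal, A., Louis, A., Bansal, M., Garg, N., Gupta, N., Gupta, S., Jain, S.: A 3-approximation algorithm for the facility location problem with uniform capacities. Math. Program. **141**, 527–547 (2013)
2. An, H.-C., Singh, M., Svensson, O.: LP-based algorithms for capacitated facility location. arXiv:1407.3263 (2014)
3. Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K., Pandit, V.: Local search heuristics for k-median and facility location problems. SIAM J. Comput. **33**(3), 544–562 (2004)
4. Bansal, M., Garg, N., Gupta, N.: A 5-approximation for capacitated facility location. In: Proceedings of the 20th Annual European Symposium on Algorithms, pp. 133–144 (2012)
5. Charikar, M., Guha, S.: Improved combinatorial algorithms for the facility location and k-median problems. In: Proceedings of the 40th Annual IEEE Symposium on Foundations of Computer Science, pp. 378–388 (1999)
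6. Chudak, F., Williamson, D.P.: Improved approximation algorithms for capacitated facility location problems. Math. Program. **102**(2), 207–222 (2005)
7. Dabas, R.: A constant-factor approximation for capacitated facility location with outliers. arXiv:2611.04094 (2026)
8. Friggstad, Z., Wu, P.: Multiple swap local search approximations for uniform-cost capacitated facility location with extensions to outliers. arXiv:2610.41187 (2026)
9. Gupta, A., Tangwongsan, K.: Simpler analyses of local search algorithms for facility location. arXiv:0809.2554 (2008)
10. Korupolu, M.R., Plaxton, C.G., Rajaraman, R.: Analysis of a local search heuristic for facility location problems. J. Algorithms **37**(1), 146–188 (2000)
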